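# A Short Proof that Reliability Bounds Classification Error

Claude

*Autonomous unpublished manuscript*

## I Introduction

Reference datasets are often built before anyone knows which questions they will be used to answer. Their designers therefore need a measure of quality that requires no labels. Repeated measurements provide one: the probability $D$ that an observation lies closer to a second observation of the same subject than to an observation of another subject. Two questions follow: (i) what does $D$ say about the size of the noise, and (ii) what does the size of the noise say about prediction?

Wang et al. [1] proposed $D$, which they call reliability, as a nonparametric alternative to the intraclass correlation and its multivariate version I2C2. Their main theorem (Theorem 2 of [1], announced there as Theorem 1) bounds the Bayes classification error in terms of $D$ under additive noise. Bridgeford et al. [2] develop this work under the name discriminability. Z. Wang et al. [3] express $D$ exactly through the intraclass correlation in the univariate Gaussian model, and refer to [2] for the error bound.

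The proof in [1] answers (i) by placing a threshold between signal and noise. It applies Markov's inequality on one side and the Paley–Zygmund inequality on the other, multiplies the two bounds, and tunes the threshold. It answers (ii) by quoting a bound of Devijver and Kittler [4] and differentiating a matrix inverse.

This note proves the theorem with one application of Cauchy–Schwarz and one linear predictor. The main simplification is to truncate the noise at the signal itself, so that there is no threshold to choose. The argument uses neither the lemmas of [1] nor the bound of [4], and it gives a stronger conclusion.

Section II states the results. Section III compares the proofs and credits the borrowed ideas. Section A contains the proofs.

## II Results

### II.A Problem Statement

The model is that of [1]. Subject $i$ has a true value $X_i\in\mathbb R^d$ and a label $Y_i\in\{0,1\}$, and the pairs $(X_i,Y_i)$ are i.i.d. The $j$th observation of subject $i$ is

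$$O_{ij}=X_i+\frac1\lambda Z_{ij},\qquad \lambda>0.$$

The noise vectors $Z_{ij}$ are i.i.d. and independent of the true values, and $E(Z_{ij}\mid Y_i)=0$. Write $(X,Y,Z,O)$ for $(X_1,Y_1,Z_{11},O_{11})$. The noise is scaled so that

$$\operatorname{Trace}\operatorname{Var}(X)=\operatorname{Trace}\operatorname{Var}(Z)=\sigma^2\in(0,\infty),$$

which makes $\lambda$ the signal-to-noise ratio. With the Euclidean norm, put

$$D=P\big(\|O_{11}-O_{12}\|<\|O_{11}-O_{21}\|\big),\qquad W=\|Z_{11}-Z_{12}\|-\|Z_{11}-Z_{21}\|.$$

The moment assumptions of [1], which do not depend on the scale of the noise, are that for some $a,b>0$,

$$E(W^2)\ge a^2\sigma^2,\qquad \big(E(W^2)\big)^2\ge b\,E(W^4).\tag{1}$$

Define

$$q=\frac{2-2D}{b},\qquad \lambda_*=\frac a{\sqrt2}\big(1-q^{1/3}\big).$$

For the classification task, let $\pi_y=P(Y=y)>0$, $\mu_y=E(X\mid Y=y)$ and $\Delta=\mu_1-\mu_0$. For $t>0$ let

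$$S_t=\pi_0\operatorname{Var}(X\mid Y=0)+\pi_1\operatorname{Var}(X\mid Y=1)+\frac1{t^2}\operatorname{Var}(Z).$$

This is the matrix written $\Sigma_t$ in [1]. Its kernel does not depend on $t$, and as in [1] it is taken to be invertible. Finally, $L$ is the Bayes error for predicting $Y$ from $O$.

### II.B Reliability and Signal-to-Noise Ratio

The first lemma answers question (i).

**Lemma 1.** *If $q<1$, then*

$$\lambda\ \ge\ \lambda_{**}:=\frac a{\sqrt2}\sqrt{1-\sqrt q}.$$

No continuity is assumed, so the lemma covers discrete data with tied distances.

### II.C Reliability and Classification Error

The second lemma answers question (ii): any lower bound on the signal-to-noise ratio gives an upper bound on the error.

**Lemma 2.** *If $0<t\le\lambda$, then*

$$L\le\frac{2\pi_0\pi_1}{1+\pi_0\pi_1\,\Delta^TS_t^{-1}\Delta}.$$

Together, the lemmas give the main theorem of [1] and an improvement of it.

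**Theorem 1.** *If $\lambda_*>0$, then*

$$L\le\frac{2\pi_0\pi_1}{1+\pi_0\pi_1\,\Delta^TS_{\lambda_*}^{-1}\Delta}.$$

*The same holds with $\lambda_*$ replaced by $\lambda_{**}\ge\lambda_*$.*

*Proof.* Here $0\le q<1$, so $(1-q^{1/3})^2\le1-q^{1/3}\le1-\sqrt q$. With Lemma 1 this gives $0<\lambda_*\le\lambda_{**}\le\lambda$. Apply Lemma 2 with $t=\lambda_*$ or $t=\lambda_{**}$. □

The statement in [1] leaves its regularity assumptions unspecified. Two conditions used tacitly there are explicit here, and neither can be dropped.

- **The sign of $\lambda_*$.** At $\lambda_*=0$ the bound is undefined, and for $\lambda_*<0$ it can fail. Take equal priors, $X=2Y-1$ and $Z\sim N(0,1)$, and fix $a,b$ satisfying (1). Then $b<1$, because $|W|$ is not constant. As $\lambda\to0$, both $D$ and $L$ tend to $1/2$, and $\lambda_*$ tends to a negative constant. The bound equals $1/(2+2\lambda_*^2)$, so it eventually falls below $L$. If a nonpositive $\lambda_*$ is instead read as the limit $t\downarrow0$, Lemma 2 covers that case too.
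- **The condition $E(Z\mid Y)=0$.** It enters [1] when $\mu_0,\mu_1$ serve as the class means of $O$. Without it, take $X,Z$ independent standard normal and $Y=I\{X>\lambda Z\}$. Then $Y$ is independent of $O$, so $L=1/2$. Yet $\Delta\ne0$, and $\lambda_*>0$ for large $\lambda$, so the bound is below $1/2$.

## III Discussion

**Summary.** The inequality $W^2\le V^2+W^2I\{|W|>V\}$, with $V$ the scaled distance between two true values, replaces the two tail bounds of [1], their product, and the choice of threshold. It also removes two restrictions made along the way in [1], namely $a^2\ge2\lambda^2$ and $P(W=0)=0$. The resulting constant is strictly better whenever $0<q<1$. At $q=1/2$, for example, $\lambda_*\approx0.15a$ while $\lambda_{**}\approx0.38a$.

**Earlier ideas.** The use of the triangle inequality and of the symmetry of $W$ comes from [1]. Truncation followed by Cauchy–Schwarz is the standard proof of the Paley–Zygmund inequality [5]; the change here is to truncate at the random level $V$.

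At $t=\lambda$, Lemma 2 is the bound of Devijver and Kittler [4]. The least-squares idea behind it is classical (see [6, Chapter 3]), and the first inequality in (2) below appears in Cover and Hart [7]. The only change here is to choose the predictor for the noise level $t$ directly, which avoids differentiating or comparing matrix inverses.

## A Proof of Lemmas

*Proof of Lemma 1.* Let $V=\lambda\|X_1-X_2\|$, so that $E(V^2)=2\lambda^2\sigma^2$. If $W>V$, the triangle inequality gives

$$\lambda\|O_{11}-O_{21}\|\le V+\|Z_{11}-Z_{21}\|<\|Z_{11}-Z_{12}\|=\lambda\|O_{11}-O_{12}\|.$$

Hence $P(W>V)\le1-D$. Exchanging $Z_{12}$ and $Z_{21}$ shows that $(W,V)$ and $(-W,V)$ have the same law, so $P(|W|>V)\le2-2D=bq$.

Take expectations in $W^2\le V^2+W^2I\{|W|>V\}$. By Cauchy–Schwarz and (1),

$$E(W^2)\le E(V^2)+\sqrt{bq\,E(W^4)}\le2\lambda^2\sigma^2+\sqrt q\,E(W^2).$$

Since $Z$ has finite variance, $E(W^2)$ is finite. Therefore

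$$2\lambda^2\sigma^2\ge(1-\sqrt q)\,E(W^2)\ge(1-\sqrt q)\,a^2\sigma^2.\qquad\square$$

*Proof of Lemma 2.* Let $\eta=P(Y=1\mid O)$. The conditional mean minimizes squared error, so every real predictor $f(O)$ satisfies

$$L=E\min(\eta,1-\eta)\le2E\big[\eta(1-\eta)\big]=2E\big[(Y-\eta)^2\big]\le2E\big[(Y-f(O))^2\big].\tag{2}$$

Take $f(O)=\pi_1+w^T(O-EX)$ with $w\in\mathbb R^d$. Since $\mu_Y-EX=(Y-\pi_1)\Delta$,

$$Y-f(O)=(1-w^T\Delta)(Y-\pi_1)-w^T(X-\mu_Y)-\tfrac1\lambda w^TZ.$$

The three terms are centered and pairwise uncorrelated, because $E(X-\mu_Y\mid Y)=E(Z\mid Y)=0$ and $Z$ is independent of $X$. Writing $p=\pi_0\pi_1$ and using $1/\lambda^2\le1/t^2$ gives

$$\frac L2\le p(1-w^T\Delta)^2+w^TS_tw.$$

Put $m=\Delta^TS_t^{-1}\Delta$ and choose $w=pS_t^{-1}\Delta/(1+pm)$. The right side becomes

$$\frac{p}{(1+pm)^2}+\frac{p^2m}{(1+pm)^2}=\frac p{1+pm}.\qquad\square$$

## B Bibliography

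[1] S. Wang, Z. Yang, X.-N. Zuo, M. Milham, C. Craddock, Consortium for Reliability and Reproducibility, C. E. Priebe and J. T. Vogelstein. Optimal design for discovery science: applications in neuroimaging. Manuscript, May 14, 2016.

[2] E. W. Bridgeford, S. Wang, et al. Eliminating accidental deviations to minimize generalization error and maximize replicability: applications in connectomics and genomics. *PLoS Computational Biology* 17(9), 2021. Preprint: bioRxiv, doi:10.1101/802629.

[3] Z. Wang, E. Bridgeford, S. Wang, J. T. Vogelstein and B. Caffo. Statistical analysis of data repeatability measures. arXiv:2005.11911, 2020.

[4] P. A. Devijver and J. Kittler. *Pattern Recognition: A Statistical Approach*. Prentice-Hall, 1982.

[5] R. E. A. C. Paley and A. Zygmund. A note on analytic functions in the unit circle. *Proceedings of the Cambridge Philosophical Society* 28, 266–272, 1932.

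[6] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[7] T. M. Cover and P. E. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory* 13(1), 21–27, 1967.
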